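# Exact Asymptotics of Nonparametric Least Squares over Sobolev Balls

Claude

*Autonomous unpublished manuscript*

This paper finds the leading term, constant included, of the squared error of least squares over a ball in the tensor product Sobolev space of Yatchew and Bos (1997). It does the same for the downward bias of the residual variance. The order of smoothness and the number of regressors are unrestricted, and the i.i.d. regressors may have any law on the unit cube. The errors are independent of the regressors, but they may be mutually dependent and need have no moments. For a nonconstant regressor and a regression function interior to the ball, we give two conditions on the errors that together are necessary and sufficient for consistency. The expansions hold under the same conditions if the sample variance of the errors stays away from zero. For i.i.d. errors we obtain the exact worst case risk when the variance is finite, and a limit law under Pareto tails of index between one and two. With uniform regressors, bounded i.i.d. errors and an interior regression function, a residual bootstrap F test of significance is shown to reject a true null with probability tending to one.

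Keywords: nonparametric regression, least squares, Sobolev ball, mixed smoothness, exact constants, heavy tails, dependent errors, significance test, bootstrap

## TABLE OF CONTENTS

## 1. INTRODUCTION

This paper determines the first order behaviour of the least squares estimator over the ball $\{\|f\|^2\le L\}$ in a tensor product Sobolev space of order $m$ in $q$ variables. The basic result on this estimator is Theorem 3.1.2 of Yatchew and Bos (1997). It assumes $m>q/2$, bounded i.i.d. errors and a design density bounded away from zero. It concludes that the average squared error is $O_P(T^{-2m/(2m+q)})$ and that the residual variance $s^2$ is consistent and asymptotically normal.

We replace the upper bound by an asymptotic equality and remove all three assumptions. Put $r=2m/(2m+1)$, and let $\bar\upsilon$ and $\sigma_T^2$ be the sample mean and variance of the errors. Suppose that the i.i.d. regressors are independent of the errors and that the regression function is interior to the ball. If $\bar\upsilon$ and $\sigma_T^2/T$ tend to zero in probability and $1/\sigma_T^2=O_P(1)$, then

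$$
\begin{aligned}
\text{average squared error}&=\bar\upsilon^2+\rho_T\big[(2m-1)H_T^{\,r}\Delta^{1-r}+o_P(1)\big],\\
s^2&=\sigma_T^2-\rho_T\big[(2m+1)H_T^{\,r}\Delta^{1-r}+o_P(1)\big].
\end{aligned}
$$

Here $\rho_T$ is an explicit function of $\sigma_T^2/T$, $H_T$ is a weighted average of a power of the design density, and $\Delta$ is the part of the bound $L$ that the regression function leaves unused. Unless the regressor is constant, the conditions on $\bar\upsilon$ and $\sigma_T^2/T$ are necessary even for consistency.

Two features of the argument make this generality possible. First, we condition on the errors and use only the randomness of the regressors. Second, the sum of squared residuals has a one dimensional dual representation, which can be evaluated once the asymptotic leverage of an observation is known. The squared error is then recovered by the standard device of differentiating a convex value function.

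Section 2 gives the results on leverage. Section 3 contains the main theorem, its consequences for independent observations and the worst case risk. Section 4 treats the F statistic discussed in footnote 6 of Yatchew and Bos. Proofs are in the Appendix.

Several lines of earlier work are relevant. The rate of Yatchew and Bos rests on Van de Geer (1990), and it is known not to be sharp for $q>1$. Lin (2000) obtained the rate $(T^{-1}\log^{q-1}T)^r$ for penalized least squares in tensor product spaces, and Kalogridis (2026) extended that analysis to other convex losses. We claim no novelty for this rate. Exact risk formulae for splines with a nonrandom penalty are also classical (see Wahba (1990)). For the norm constrained estimator, Page and Grünewälder (2019) give upper bounds. In the Gaussian sequence model, Chatterjee (2014) characterizes the error implicitly through a localized Gaussian width. For ellipsoids, Wei, Fang and Wainwright (2020) and Shang (2026) determine it up to constant factors. Shang also works with the Lagrange multiplier, and allows symmetric noise satisfying a Poincaré inequality. Han and Wellner (2019) and Kuchibhotla and Patra (2022) study rates for least squares under moment conditions. Yang (2001) found, at the level of minimax rates, that under random design the effect of dependent errors separates from that of the function class. Our term $\bar\upsilon^2$ is an exact form of that separation. To our knowledge the expansions above, the criterion for consistency, the worst case constant and the failure of the bootstrap are new.

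Throughout, $C$ and $c$ are positive constants that may change from line to line, and $a\sim b$ means $a/b\to1$. Bootstrap quantities carry the superscript $B$.

## 2. SOBOLEV SPACE RESULTS

Let $m,q\ge1$ be integers and $Q=[0,1]^q$. Let $\mathcal H$ be the Hilbert tensor product of $q$ copies of $H^m[0,1]$, with inner product

$$
\langle f,g\rangle=\sum_{\max_i\alpha_i\le m}\int_Q D^\alpha f\,D^\alpha g
$$

and norm $\|\cdot\|$. This is the space of Yatchew and Bos. Its elements are continuous. Each $x\in Q$ has a representor $R_x$, with $\langle R_x,f\rangle=f(x)$, and $\kappa=\sup_x\|R_x\|^2$ is finite.

For a finite Borel measure $\mu$ on $Q$, define the trace class operator $\Sigma_\mu$ by $\langle f,\Sigma_\mu g\rangle=\int fg\,d\mu$. For $\lambda>0$ the *leverage* and the *degrees of freedom* are

$$
\begin{aligned}
k_{\lambda,\mu}(x)&=\langle R_x,(\Sigma_\mu+\lambda)^{-1}R_x\rangle=\sup\Big\{f(x)^2:\int f^2d\mu+\lambda\|f\|^2\le1\Big\},\\
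D_\lambda(\mu)&=\int k_{\lambda,\mu}\,d\mu=\operatorname{tr}\,\Sigma_\mu(\Sigma_\mu+\lambda)^{-1}.
\end{aligned}\tag{2.1}
$$

Put $\beta=1/(2m)$, so that $r=1/(1+\beta)$, and let

$$
\psi(\lambda)=\frac{\beta^q}{\pi^{q-1}(q-1)!\,\sin\pi\beta}\;\lambda^{-\beta}\log^{q-1}(1/\lambda).
$$

**THEOREM 2.1:** *There is a constant $C=C(m,q)$ such that, for all small $\lambda$, $\sup_x k_{\lambda,dx}(x)\le C\psi(\lambda)$ and $D_\lambda(\mu)\le C\psi(\lambda)$ for every probability measure $\mu$ on $Q$.* ■

Let $P$ be any probability measure on $Q$, and let $p$ be the density of its absolutely continuous part. Let $h$ be the density of the measure $p^\beta dx$ with respect to $P$. Thus $h=p^{\beta-1}$ on the absolutely continuous part of $P$, and $h=0$ on the singular part. Put

$$
J=\int h\,dP=\int_Q p^\beta dx\le1 .
$$

**THEOREM 2.2:** *For every $P$, $\ \int|k_{\lambda,P}/\psi(\lambda)-h|\,dP\to0$ as $\lambda\to0$.* ■

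Under heavy tails a few observations can dominate the fit. For this reason we need the leverage of individual points, and not only its average $D_\lambda(P)$.[1]

## 3. NONPARAMETRIC SOBOLEV LEAST SQUARES

### 3.1 Estimation

The model is

$$
y_t=f_o(x_t)+\upsilon_t,\qquad t=1,\dots,T .
$$

**ASSUMPTIONS FOR THE REGRESSION MODEL:** *i) the $x_t$ are i.i.d. with an arbitrary law $P$ on $Q$; ii) the vector $(\upsilon_1,\dots,\upsilon_T)$ is independent of $(x_1,\dots,x_T)$, and its law is arbitrary and may change with $T$; iii) $L>0$ is fixed and $f_o\in\mathfrak F=\{f\in\mathcal H:\|f\|^2\le L\}$.* ■

Let $\hat f$ be any measurable minimizer of $T^{-1}\sum(y_t-f(x_t))^2$ over $\mathfrak F$, and let $s^2$ be the minimum. Write $\|f\|_T^2=T^{-1}\sum f(x_t)^2$ and $\|f\|_P^2=\int f^2dP$. Define

$$
\bar\upsilon=\frac1T\sum\upsilon_t,\qquad \sigma_T^2=\frac1T\sum(\upsilon_t-\bar\upsilon)^2,\qquad V_T=\frac{\sigma_T^2}{T}.
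$$

**THEOREM 3.1.1:** *Suppose $\|f_o\|^2<L$ and $P$ is not a point mass. Then $\|\hat f-f_o\|_T\xrightarrow{P}0$ if and only if*

$$
\bar\upsilon\xrightarrow{P}0\quad\text{and}\quad V_T\xrightarrow{P}0.\qquad■\tag{3.1.1}
$$

For $0<v<1$ put

$$
\Psi(v)=\big[\gamma\,v\log^{q-1}(1/v)\big]^r,\qquad
\gamma=\frac{1}{4m^2\sin(\pi\beta)\,(q-1)!\,[\pi(2m+1)]^{q-1}} .
$$

The constant $\gamma$ is chosen so that, for each $\theta>0$,

$$
v\,\psi(\theta\Psi(v))\sim2m\,\theta^{-\beta}\,\Psi(v)\qquad\text{as }v\to0.\tag{3.1.2}
$$

The three quantities in the main theorem are

$$
\rho_T=\Psi(V_T),\qquad
H_T=\frac{\sum(\upsilon_t-\bar\upsilon)^2h(x_t)}{\sum(\upsilon_t-\bar\upsilon)^2},\qquad
\Delta=L-\min\{\|f\|^2: f=f_o\text{ on }\operatorname{supp}P\}.
$$

We set $\rho_T=H_T=1$ if $V_T\notin(0,1)$. Note that $EH_T\le1$, and that $\Delta=L-\|f_o\|^2$ when $P$ has full support.

**THEOREM 3.1.2:** *Suppose that (3.1.1) holds and $1/\sigma_T^2=O_P(1)$. Suppose also that either $\|f_o\|^2<L$ or $\bar\upsilon^2=o_P(\rho_T)$. Then:*

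(a) $\ \|\hat f-f_o\|_T^2=\bar\upsilon^2+\rho_T\big[(2m-1)H_T^{\,r}\Delta^{1-r}+o_P(1)\big]$

(b) $\ \|\hat f-f_o\|_P^2=(1+o_P(1))\,\bar\upsilon^2+\rho_T\big[(2m-1)H_T^{\,r}\Delta^{1-r}+o_P(1)\big]$

(c) $\ s^2=\sigma_T^2-\rho_T\big[(2m+1)H_T^{\,r}\Delta^{1-r}+o_P(1)\big]$. ■

The regression function enters only through $\Delta$, so additional smoothness of $f_o$ brings no gain when $\Delta>0$ and $H_T$ stays away from zero. On the other hand, a generous bound costs little. For $m=4$, doubling $\Delta$ raises the second term in (a) by the factor $2^{1/9}$, or about 8 per cent. If $\Delta=0$ or $P$ is singular, the theorem says that this term is $o_P(\rho_T)$.

For an example with dependence, let $f_o$ be interior and let the errors be a centred ergodic Gaussian sequence with $\operatorname{Var}(\bar\upsilon)\sim cT^{-\delta}$, $0<\delta<r$. Then (a) gives $T^\delta\|\hat f-f_o\|_T^2\xrightarrow{D}c\chi_1^2$.

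### 3.2 Independent Observations

In this section $f_o$ is any element of $\mathfrak F$, and the law of an observation does not change with $T$.

**COROLLARY 3.2.1:** *Let the errors be i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$. Then $s^2\to\sigma^2$ a.s., and*

$$
\frac{\|\hat f-f_o\|_T^2}{\Psi(\sigma^2/T)}\xrightarrow{P}(2m-1)J^r\Delta^{1-r},\qquad
\frac{T^{-1}\sum\upsilon_t^2-s^2}{\Psi(\sigma^2/T)}\xrightarrow{P}(2m+1)J^r\Delta^{1-r}.\tag{3.2.1}
$$

*The first limit also holds for $\|\cdot\|_P^2$. If $E\upsilon^4<\infty$, then $T^{1/2}(s^2-\sigma^2)\xrightarrow{D}N(0,\operatorname{Var}(\upsilon^2))$.* ■

This contains all three parts of Theorem 3.1.2 of Yatchew and Bos, with no relation required between $m$ and $q$. When the variance is infinite, the normalized error can remain random in the limit.

**COROLLARY 3.2.2:** *Let the errors be i.i.d. with mean zero and $y^\alpha\operatorname{Prob}(|\upsilon|>y)\to1$ as $y\to\infty$, where $1<\alpha<2$. Put $J_\alpha=\int p^{1-(1-\beta)\alpha/2}dx$. Let $S$ be the positive stable variable with $Ee^{-uS}=\exp\{-\Gamma(1-\alpha/2)u^{\alpha/2}\}$. Then*

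$$
\frac{\|\hat f-f_o\|_T^2}{\Psi(T^{2/\alpha-2})}\xrightarrow{D}(2m-1)\,\Delta^{1-r}\big(J_\alpha^{2/\alpha}S\big)^r.\qquad■
$$

If the design density is bounded below, the errors may also depend on the regressors.

**PROPOSITION 3.2.3:** *In place of assumption ii), let $(x_t,\upsilon_t)$ be i.i.d. with $E(\upsilon\mid x)=0$ and $\sigma^2=E\upsilon^2\in(0,\infty)$. Suppose $p$ is bounded away from zero on $Q$. Then (3.2.1) holds with $J$ replaced by $\sigma^{-2}\int E(\upsilon^2\mid x)\,p(x)^\beta dx$.* ■

### 3.3 Worst Case Risk

The limits in (3.2.1) are not uniform in $f_o$. Allowing the regression function to move with $T$ gives the following result.

**THEOREM 3.3.1:** *Under the assumptions of Corollary 3.2.1, with only the variance required to be finite,*

$$
\lim_{T\to\infty}\ \sup_{f_o\in\mathfrak F}\ \frac{E\|\hat f-f_o\|_T^2}{\Psi(\sigma^2/T)}=M_m\,J^rL^{1-r},
\qquad
M_m=\max_{0\le\eta\le1}\frac{(1-\eta)^{1-r}(2m-1+2m\eta)}{(1+\eta)^r}.\qquad■
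$$

The maximizing $\eta$ lies in $(0,1)$, and $M_m>2m-1$. Thus when $J>0$ the centre of the ball is not the worst case. The supremum is approached by eigenfunctions of $\Sigma_P$ on the boundary of the ball, with eigenvalues of order $\Psi(\sigma^2/T)$.

For $q=1$ and uniform design, the natural benchmark is the minimax risk of Pinsker (1980) for the corresponding Gaussian sequence model, namely $[(2m+1)L]^{1-r}[m\sigma^2/(\pi(m+1)T)]^r$. The ratio of the risk in Theorem 3.3.1 to this value is about 1.14, 1.14, 1.12 and 1.10 for $m=1,2,3,4$.

## 4. TESTING SIGNIFICANCE

Yatchew and Bos observe in their footnote 6 that the difference between restricted and unrestricted residual variances vanishes at the scale $T^{-1/2}$. They report favourable simulations for

$$
F=T\,(s^2_{res}-s^2_{unr})/s^2_{unr}
$$

with bootstrap critical values, but give no limit theory. We examine this statistic as a test of significance.

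**ASSUMPTIONS FOR THE SIGNIFICANCE TEST:** *i) the Assumptions for the Regression Model hold with $P$ uniform on $Q$; ii) the errors are i.i.d. with a fixed law of bounded support, mean zero and variance $\sigma^2>0$; iii) $f_o$ depends only on the first $q_0$ regressors, where $1\le q_0<q$, and $\|f_o\|^2<L$.* ■

Let $\mathcal H_0\subset\mathcal H$ consist of the functions of the first $q_0$ variables. The unrestricted fit uses $\mathfrak F$, and the restricted fit $\hat f_{res}$ uses $\mathfrak F\cap\mathcal H_0$. We take the resampling scheme from Section 5.2 of Yatchew and Bos. Draw $\upsilon_t^B$ with replacement from the recentred unrestricted residuals, set $y_t^B=\hat f_{res}(x_t)+\upsilon_t^B$, and compute $F^B$ with the same $L$.

**THEOREM 4.1:** *Under these assumptions:*

(a) $\ F\big/\big(T\,\Psi(\sigma^2/T)\big)\xrightarrow{P}(2m+1)\Delta^{1-r}/\sigma^2$

(b) $\ \operatorname{Prob}(F^B\ge F\mid\text{data})\xrightarrow{P}0$.

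*Hence at every fixed level the bootstrap test rejects the true null hypothesis with probability tending to one.* ■

The reason is that $\hat f_{res}$ contains fitted noise, which becomes signal in the bootstrap sample. The restricted bootstrap fit recovers a fixed share of this signal. The unrestricted fit spreads the same bound over more variables, smooths more heavily, and recovers almost none of it. This shifts $F^B$ below $F$ by more than the sampling variation of either.[2]

## 5. CONCLUDING REMARKS

Under the conditions of Theorem 3.1.2, the errors affect the accuracy of Sobolev least squares, to first order, only through their mean and a weighted sum of their squares. The regression function affects it only through the unused part of the norm bound.

Some questions remain open. We have not determined the exact order of the error when $\Delta=0$ or the design is singular. The bound $L$ is fixed throughout, so selection by cross validation is not covered. Finally, Theorem 4.1 concerns one resampling scheme and one hypothesis, and a valid calibration of the F statistic would be useful.

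## FOOTNOTES

[1] The power $p^{\beta-1}$ goes back to the equivalent kernel of Silverman (1984). Pauwels, Bach and Vert (2018) prove pointwise versions at continuity points of a bounded density, for a class of translation invariant kernels. Their explicit construction excludes product kernels. Our proof uses classical Dirichlet–Neumann bracketing and approximation of the measure (see Birman and Solomyak (1980)). The eigenvalue count for tensor products is known (see Karol', Nazarov and Nikitin (2008)). For bounded densities, bounds of the order given in Theorem 2.1 underlie the rates of Lin (2000) and Kalogridis (2026).

[2] In kernel regression it is well known that resampling around a fit that is not oversmoothed misrepresents the bias; see Härdle and Marron (1991). Theorem 4.1 is asymptotic and requires $\|f_o\|^2<L$, so it does not conflict with good performance in small simulations.

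## APPENDIX - PROOFS

**PROOF OF THEOREMS 2.1 AND 2.2:** We drop $\lambda$ from the notation and take limits as $\lambda\to0$. By (2.1), $k_\mu$ decreases as $\mu$ increases. By the minimax principle for eigenvalues, $D(\mu)$ increases with $\mu$.

*a) One cube.* On an interval $I$ of length $\ell$ consider $H_0^m(I)\subset H^m_{per}(I)\subset H^m(I)$, the spaces with zero, periodic and free boundary conditions. Each has a basis $e_j$ that is orthonormal in $L^2(I)$ and orthogonal in $H^m(I)$, with squared Sobolev norms $1\le a_1\le a_2\le\cdots$. In the periodic case the basis is trigonometric and $a_j^\beta\sim\pi j/\ell$. The inclusions have finite codimension, so the minimax principle gives the same relation in the other two cases.

On a cube $E$ of side $\ell$, take the $q$-fold tensor product of any one of these spaces. It has basis $e_{\mathbf j}=\prod e_{j_i}$, with $a_{\mathbf j}=\prod a_{j_i}$. The number of tuples with $j_1\cdots j_q\le z$ is asymptotic to $z\log^{q-1}z/(q-1)!$, and tuples with a coordinate below any fixed bound form a vanishing fraction of them. Hence in all three cases

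$$
n(y)=\#\{\mathbf j:a_{\mathbf j}\le y\}\sim\frac{|E|\,y^\beta(\beta\log y)^{q-1}}{\pi^q(q-1)!}\qquad\text{as }y\to\infty .
$$

For the measure $c\,dx$ on $E$, the supremum in (2.1) over such a space equals $\sum e_{\mathbf j}(x)^2/(c+\lambda a_{\mathbf j})$. Denote the three functions by $k^0\le k^{per}\le k^{free}$. The middle one is constant, by translation invariance. Since $\int_0^\infty u^\beta(1+u)^{-2}du=\pi\beta/\sin\pi\beta$, dominated convergence shows that each has integral

$$
\int_0^\infty\frac{n(u/\lambda)}{(c+u)^2}\,du\sim|E|\,c^{\beta-1}\psi .\tag{A.1}
$$

We also need a uniform bound. After scaling, the Gagliardo–Nirenberg inequality on an interval reads

$$
\sup_I f^2\le C\big(\ell^{-1}\|f\|_{L^2}^2+\|f\|_{L^2}^{2-2\beta}\|f^{(m)}\|_{L^2}^{2\beta}\big),\qquad C=C(m).
$$

Apply it on the span of the $e_j$ with $2^i\le a_j^\beta<2^{i+1}$. The sum of $e_j(x)^2$ over this block is then at most $C(\ell^{-1}+2^i)$. With $N=\beta\log_2y$ we obtain

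$$
\sum_{a_{\mathbf j}\le y}e_{\mathbf j}(x)^2\le C\sum_{i_1+\dots+i_q\le N}\ \prod_{l=1}^q(\ell^{-1}+2^{i_l})\le(C+o(1))\,2^NN^{q-1}
$$

as $y\to\infty$. The terms containing $\ell^{-1}$ are of smaller order, so $\ell$ affects only the $o(1)$. Integrating as in (A.1) gives

$$
\limsup\ \sup_Ek^{free}/\psi\le C_0\,c^{\beta-1},\qquad C_0=C_0(m,q).
$$

*b) Step densities.* Let $\omega=g\,dx$, where $g>0$ is constant on each cube $E$ of a dyadic partition of $Q$. Extension by zero and restriction to $E$ show, through (2.1), that $k^0\le k_\omega\le k^{free}$ on $E$. Thus $\int_E|k_\omega-k^{per}|\le\int_E(k^{free}-k^0)=o(\psi)$. Part a) now gives

$$
\int|k_\omega/\psi-g^{\beta-1}|\,dx\to0,\qquad
\limsup\ \sup_Q\frac{k_\omega}{\psi\,g^{\beta-1}}\le C_0.\tag{A.2}
$$

*c) Upper bounds.* For any finite measure $\nu$,

$$
D(\nu)\le D(\nu+\omega)\le\int k_\omega\,d(\nu+\omega).
$$

Taking $g=1$ proves Theorem 2.1. Next let $g_n=\nu(E)/|E|$ on the dyadic cubes of side $2^{-n}$. Take $g=g_n+\delta$ and let $\delta\to0$, to obtain $\limsup D(\nu)/\psi\le2C_0\int g_n^\beta$. As $n\to\infty$, $g_n$ converges a.e. to the density $\nu'$ of the absolutely continuous part of $\nu$. The functions $g_n^\beta$ are bounded in $L^{2m}$, hence uniformly integrable. Therefore

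$$
\limsup D(\nu)/\psi\le2C_0\int(\nu')^\beta dx.\tag{A.3}
$$

*d) Approximation.* If $\mu\le\nu$, then $\int k_\nu\,d(\nu-\mu)\le D(\nu-\mu)$, and

$$
0\le\int(k_\mu-k_\nu)\,d\mu=D(\mu)-D(\nu)+\int k_\nu\,d(\nu-\mu)\le D(\nu-\mu).
$$

So the measures $k_\mu d\mu$ and $k_\nu d\nu$ differ by at most $2D(\nu-\mu)$ in total variation norm. Apply this with $\mu=\min(p,g)\,dx$, once for $\nu=P$ and once for $\nu=\omega$. By (A.2), (A.3) and $|p^\beta-g^\beta|\le|p-g|^\beta$,

$$
\limsup\int|k_P/\psi-h|\,dP\le(4C_0+1)\int|p-g|^\beta dx .
$$

The right side is made arbitrarily small by the choice of $g$. ■

**COMMENT:** The remaining proofs share the following notation and facts. Let $\Sigma=\Sigma_P$, and let $\Sigma_T$ be the operator of the empirical measure of the regressors. Put

$$
A_\lambda=\Sigma+\lambda,\qquad N_\lambda(Y)=\langle Y,A_\lambda^{-1}Y\rangle,\qquad k_\lambda=k_{\lambda,P},\qquad D_\lambda=D_\lambda(P).
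$$

Suppose $y_t=g(x_t)+u_t$ with $g\in\mathfrak F$, and let $Z=T^{-1}\sum u_tR_{x_t}$. For $\tau>0$ define

$$
G_T(\tau)=\max_{f\in\mathfrak F}\big\{2\langle Z,f-g\rangle-\tau\|f-g\|_T^2\big\}.
$$

Then $\hat f$ attains $G_T(1)=T^{-1}\sum u_t^2-s^2$. Write $d=\hat f-g$. There is a Lagrange multiplier $\hat\lambda\ge0$, equal to zero unless $\|\hat f\|^2=L$, such that $\Sigma_Td=Z-\hat\lambda\hat f$. Taking the inner product with $d$ gives

$$
G_T(1)=\|d\|_T^2+2\hat\lambda\langle\hat f,d\rangle\ge\|d\|_T^2+2\hat\lambda\sqrt L\,\big(\sqrt L-\|g\|\big).\tag{A.4}
$$

The constant function $1$ has norm one, $ER_{x_t}=\Sigma1$, and $N_\lambda(\Sigma1)\le\langle1,\Sigma1\rangle=1$. Hence for nonrandom $u_t$ with mean $\bar u$,

$$
EN_\lambda(Z)\le\bar u^2+D_\lambda\,T^{-2}\sum u_t^2.\tag{A.5}
$$

Finally, let $\rho\to0$ be a positive sequence, and let $\epsilon_T$ be the operator norm of $A_\rho^{-1/2}(\Sigma_T-\Sigma)A_\rho^{-1/2}$. Then

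$$
\big|\|f-f'\|_T^2-\|f-f'\|_P^2\big|\le\epsilon_T\big(\|f-f'\|_P^2+4L\rho\big),\qquad f,f'\in\mathfrak F.\tag{A.6}
$$

Let $w_T$ be the spectral measure of $\Sigma/\rho$ at $g$. It has mass $\|g\|^2\le L$, and $\int z(z+\theta)^{-1}dw_T(z)=\langle g,\Sigma A_{\theta\rho}^{-1}g\rangle$. We regard it as a measure on the compact space $[0,\infty]$. ■

**LEMMA 1:** Let the regressors, $\rho\to0$, $g\in\mathfrak F$ and $Z$ be nonrandom sequences. Suppose $w_T\to w$ weakly. Suppose that for some $H\ge0$ and all rational $\theta>0$,

$$
\epsilon_T\to0,\qquad \rho^{-1}N_{\theta\rho}(Z)-2mH\theta^{-\beta}\to0,\qquad\langle Z,A_{\theta\rho}^{-1}g\rangle\to0.\tag{L1.1}
$$

Put $b(\theta)=\theta\big(L-\int z(z+\theta)^{-1}dw\big)$. If $H=0$ or $b\equiv0$, then $G_T(1)$ and $\|d\|_T^2$ are $o(\rho)$. Otherwise the equation $H\theta^{-1-\beta}=b'(\theta)$ has a unique root $\theta_*$, and

$$
G_T(1)/\rho\to2mH\theta_*^{-\beta}+b(\theta_*),\qquad
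\|d\|_T^2/\rho\to2mH\theta_*^{-\beta}-b(\theta_*).\qquad■
$$

**PROOF:** Define $G(\tau)$ like $G_T(\tau)$, with $\|\cdot\|_P$ in place of $\|\cdot\|_T$. Shrinking $f$ towards $g$ shows that $\tau G(\tau)$ is nondecreasing. Together with (A.6) this gives, for $\epsilon_T<1$,

$$
\frac{G(\tau)}{1+\epsilon_T}-4L\tau\epsilon_T\rho\le G_T(\tau)\le\frac{G(\tau)}{1-\epsilon_T}+4L\tau\epsilon_T\rho.\tag{L1.2}
$$

Since $L>0$, Lagrange duality applies. Writing the multiplier as $\tau\lambda$ and maximizing the Lagrangian over $\mathcal H$, we get

$$
G(\tau)=\inf_{\lambda>0}\big\{\tau^{-1}N_\lambda(Z-\tau\lambda g)+\tau\lambda(L-\|g\|^2)\big\}.\tag{L1.3}
$$

The value $\lambda=0$ may be omitted because the dual function at $\lambda$ exceeds its value at zero by at most $\tau\lambda L$. The expression in braces is convex in $\lambda$, being a supremum of affine functions. It equals

$$
\tau^{-1}N_\lambda(Z)-2\lambda\langle Z,A_\lambda^{-1}g\rangle+\tau\lambda\big(L-\langle g,\Sigma A_\lambda^{-1}g\rangle\big).
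$$

Set $\lambda=\theta\rho$ and divide by $\rho$. By (L1.1) and convexity, the result converges, locally uniformly in $\theta>0$, to

$$
\Phi(\tau,\theta)=2mH\tau^{-1}\theta^{-\beta}+\tau b(\theta).
$$

Note that $b(0+)=0$ and that $b'(\theta)=L-\int z^2(z+\theta)^{-2}dw$ is nonnegative and nondecreasing.

If $H=0$ or $b\equiv0$, then $\inf_\theta\Phi(1,\theta)=0$. Since $G\ge0$, the claim follows from (L1.2) and (A.4).

Otherwise $\Phi(\tau,\cdot)$ is strictly convex and tends to infinity at both ends of $(0,\infty)$. The infima therefore converge, and $G_T(\tau)/\rho\to\min_\theta\Phi(\tau,\theta)$. For $\tau=1$ the minimizer is $\theta_*$, which gives the first limit. Next, $G_T(\tau)\ge G_T(1)-(\tau-1)\|d\|_T^2$, so

$$
(\tau-1)\|d\|_T^2/\rho\ge\Phi(1,\theta_*)-\Phi(\tau,\theta_*)-o(1).
$$

Letting $\tau\to1$ from each side gives $\|d\|_T^2/\rho\to-\partial_\tau\Phi(1,\theta_*)$, which is the second limit. ■

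**LEMMA 2:** Let the regressors be i.i.d. with law $P$, and let $g\in\mathfrak F$ and the errors $u_t$ be nonrandom sequences. Define $\sigma_T^2$, $V_T$ and $H_T$ from the $u_t$. Suppose $\sigma_T^2\ge c$, $V_T\to0$, $\rho\sim\Psi(V_T)$ and $\bar u^2=o(\rho)$. Then (L1.1) holds in probability, with $H_T$ in place of $H$. ■

**PROOF:** Bounding the operator norm by the Hilbert–Schmidt norm gives

$$
E\epsilon_T^2\le\frac1T\int k_\rho^2\,dP=\frac{\psi(\rho)}{T\rho}\int\rho k_\rho\,\frac{k_\rho}{\psi(\rho)}\,dP.\tag{L2.1}
$$

By (3.1.2), the first factor is asymptotic to $2m/\sigma_T^2$, which is bounded. Also $0\le\rho k_\rho\le\kappa$ and $\int\rho k_\rho\,dP=\rho D_\rho\to0$. Hence $\int\rho k_\rho h\,dP\to0$ by dominated convergence. Theorem 2.2 now shows that $E\epsilon_T^2\to0$.

Let $\lambda=\theta\rho$ and $\tilde u_t=u_t-\bar u$. Since $\sum\tilde u_t=0$,

$$
Z=\tilde Z+\bar u\,\Sigma_T1,\qquad \tilde Z=T^{-1}\sum\tilde u_t(R_{x_t}-\Sigma1).
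$$

By (A.5), $EN_\lambda(\Sigma_T1)\le1+D_\lambda/T=O(1)$, so $N_\lambda(Z-\tilde Z)=o_P(\rho)$. Also $N_\lambda(g)\le L/\lambda$ and $H_T=O_P(1)$. By Cauchy–Schwarz it therefore suffices to treat $\tilde Z$.

The vectors $\zeta_t=A_\lambda^{-1/2}(R_{x_t}-\Sigma1)$ are i.i.d. and centred, with covariance operator at most $\Sigma A_\lambda^{-1}$. We have

$$
N_\lambda(\tilde Z)=T^{-2}\sum_t\tilde u_t^2\|\zeta_t\|^2+T^{-2}\sum_{s\ne t}\tilde u_s\tilde u_t\langle\zeta_s,\zeta_t\rangle .
$$

The second sum has mean zero and variance at most $2V_T^2D_\lambda$, so it is $o_P(V_T\psi(\lambda))$. For the first, $N_\lambda(\Sigma1)\le1$ gives

$$
E\big|\|\zeta_t\|^2-k_\lambda(x_t)\big|\le1+2D_\lambda^{1/2}.
$$

By Theorem 2.2, $E\big|\|\zeta_t\|^2-\psi(\lambda)h(x_t)\big|=o(\psi(\lambda))$. Hence $N_\lambda(\tilde Z)=V_T\psi(\lambda)(H_T+o_P(1))$, and (3.1.2) gives the second part of (L1.1).

Finally, $\langle\tilde Z,A_\lambda^{-1}g\rangle$ has mean zero and variance at most $V_T\|A_\lambda^{-1}g\|_P^2\le V_TL/\lambda\to0$. ■

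**PROOF OF THEOREM 3.1.1:** Take $g=f_o$ and $u_t=\upsilon_t$, and put $a^2=\bar\upsilon^2+V_T$. Note that $V_T\le T^{-2}\sum\upsilon_t^2\le a^2$. Conditionally on the errors,

$$
E\|Z\|^2=\bar\upsilon^2\|\Sigma1\|^2+T^{-2}\sum\upsilon_t^2\,E\|R_{x_1}-\Sigma1\|^2 .
$$

Here $\|\Sigma1\|\ge1$, and $E\|R_{x_1}-\Sigma1\|^2>0$ because $P$ is not a point mass. So this moment lies between $ca^2$ and $Ca^2$. The representors are bounded and independent, so expanding the fourth power gives $E\|Z\|^4\le Ca^4$.

If $a\xrightarrow{P}0$, then $\|d\|_T^2\le G_T(1)\le4\sqrt L\|Z\|\xrightarrow{P}0$.

Conversely, suppose $\|d\|_T\xrightarrow{P}0$. Since $\Sigma_T\to\Sigma$ in norm, also $\|d\|_P\xrightarrow{P}0$. For each small fixed $\lambda$,

$$
\langle Z,d\rangle^2\le N_\lambda(Z)\big(\|d\|_P^2+4L\lambda\big),
$$

and the conditional mean of $N_\lambda(Z)$ is at most $a^2(1+C\psi(\lambda))$ by (A.5). As $\lambda\psi(\lambda)\to0$, it follows that $\langle Z,d\rangle=a\cdot o_P(1)$.

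For small $\delta>0$ and $Z\neq0$, the function $f_o+\delta Z/\|Z\|$ lies in $\mathfrak F$. Comparing it with $\hat f$ gives $2\delta\|Z\|-\kappa\delta^2\le2\langle Z,d\rangle$. Since $\delta$ is arbitrary, $\|Z\|/(1+a)\xrightarrow{P}0$. But the Paley–Zygmund inequality gives $\operatorname{Prob}(\|Z\|\ge ca\mid\text{errors})\ge c$. Hence $a\xrightarrow{P}0$. ■

**PROOF OF THEOREM 3.1.2:**

*a) Reduction to nonrandom errors.* Given $\eta>0$, choose $c>0$ and $\delta_T\to0$ so that, for large $T$, the error vector lies with probability at least $1-\eta$ in the set

$$
\{|\bar\upsilon|\le\delta_T,\ V_T\le\delta_T,\ \sigma_T^2\ge c\}.
$$

Under the second alternative of the theorem, include the condition $\bar\upsilon^2\le\delta_T\rho_T$. If the conclusions hold for every nonrandom sequence drawn from these sets, they hold uniformly over the sets. By independence we may therefore treat the errors as nonrandom. Put $\rho=\rho_T$.

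*b) Application of the lemmas.* If $\|f_o\|^2<L$, take $g=f_o+\bar\upsilon$ and $u_t=\upsilon_t-\bar\upsilon$; then $g\in\mathfrak F$ for large $T$. Otherwise take $g=f_o$ and $u_t=\upsilon_t$. In both cases Lemma 2 applies, and $g\to f_o$ in $\mathcal H$.

As $\lambda\to0$, $\Sigma A_\lambda^{-1}$ converges strongly to the projection onto $(\ker\Sigma)^\perp$. The kernel of $\Sigma$ consists of the functions that vanish on $\operatorname{supp}P$. So every weak limit point of $w_T$ has $b(\theta)=\theta\Delta$. For $H,\Delta>0$ we get $\theta_*=(H/\Delta)^r$ and $H\theta_*^{-\beta}=b(\theta_*)=H^r\Delta^{1-r}$. In all cases, then, the two limits in Lemma 1 are $(2m\pm1)H^r\Delta^{1-r}$. We claim that

$$
\begin{aligned}
G_T(1)/\rho&=(2m+1)H_T^{\,r}\Delta^{1-r}+o_P(1),\\
\|d\|_T^2/\rho&=(2m-1)H_T^{\,r}\Delta^{1-r}+o_P(1).
\end{aligned}\tag{A.7}
$$

From any subsequence, extract one along which $w_T$ converges and the countably many convergences in Lemma 2 hold a.s. Fix such an outcome. Lemma 1 applies along every further subsequence on which $H_T$ has a finite limit. Thus the remainders in (A.7), multiplied by $1\{H_T\le K\}$, tend to zero. Since $\operatorname{Prob}(H_T>K)\le1/K$, the claim follows.

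*c) Conclusion.* If $g=f_o$, then $\bar\upsilon^2=o(\rho)$ and $G_T(1)=\sigma_T^2+\bar\upsilon^2-s^2$. So (A.7) gives (a) and (c).

If $g=f_o+\bar\upsilon$ with $f_o$ interior, then $G_T(1)=\sigma_T^2-s^2$, which gives (c). By (A.4), $\hat\lambda=O_P(\rho)$. Since $\langle Z,1\rangle=0$, the first order condition gives

$$
T^{-1}\sum d(x_t)=\langle\Sigma_Td,1\rangle=-\hat\lambda\langle\hat f,1\rangle=O_P(\rho).
$$

Hence $\|\hat f-f_o\|_T^2=\|d+\bar\upsilon\|_T^2=\bar\upsilon^2+\|d\|_T^2+o_P(\rho)$, which gives (a).

In both cases (b) follows from (a) and (A.6). ■

**PROOF OF COROLLARY 3.2.1:** By the law of large numbers, $\sigma_T^2\to\sigma^2$ and $H_T\to J$. Also $\bar\upsilon^2=O_P(1/T)=o_P(\rho_T)$. So Theorem 3.1.2 gives (3.2.1) and its version for $\|\cdot\|_P$. Since $r\ge2/3$, we have $\Psi(\sigma^2/T)=o(T^{-1/2})$, and asymptotic normality follows from that of $T^{-1}\sum\upsilon_t^2$. Finally,

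$$
0\le T^{-1}\sum\upsilon_t^2-s^2\le4\sqrt L\,\Big\|T^{-1}\sum\upsilon_tR_{x_t}\Big\|,
$$

and the right side tends to zero a.s. by the strong law in a separable Hilbert space. ■

**PROOF OF COROLLARY 3.2.2:** Put $v_T=T^{2/\alpha-2}$. The tail condition and integration by parts give $1-Ee^{-u\upsilon^2}\sim\Gamma(1-\alpha/2)u^{\alpha/2}$ as $u\to0$. They also give the bound $Cu^{\alpha/2}$ for all $u>0$. Since $Eh(x)^{\alpha/2}=J_\alpha<\infty$, conditioning on $x$ and dominated convergence yield

$$
T\big(1-E\exp\{-uT^{-2/\alpha}\upsilon^2h(x)\}\big)\to\Gamma(1-\alpha/2)\,u^{\alpha/2}J_\alpha .
$$

Hence $T^{-2/\alpha}\sum\upsilon_t^2h(x_t)\xrightarrow{D}J_\alpha^{2/\alpha}S$. In the same way $T^{-2/\alpha}\sum\upsilon_t^2\xrightarrow{D}S$.

Truncation at $T^{1/\alpha}$ shows that $\bar\upsilon^2=O_P(v_T)$. Centring the errors changes the square roots of the two sums by $o_P(T^{1/2})$, so it does not affect these limits. In particular $V_T/v_T\xrightarrow{D}S>0$. The hypotheses of Theorem 3.1.2 follow, with $\bar\upsilon^2=o_P(\rho_T)$. Moreover $\log V_T/\log v_T\xrightarrow{P}1$ and $\rho_T=O_P(\Psi(v_T))$. It remains to substitute

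$$
\rho_TH_T^{\,r}=\Big[\gamma\,T^{-2}\sum(\upsilon_t-\bar\upsilon)^2h(x_t)\,\log^{q-1}(1/V_T)\Big]^r
$$

into part (a) of that theorem. ■

**PROOF OF PROPOSITION 3.2.3:** Take $g=f_o$, $u_t=\upsilon_t$, $\rho=\Psi(\sigma^2/T)$ and $H=\sigma^{-2}E\upsilon^2h(x)$. As in part b) of the proof of Theorem 3.1.2, it suffices to verify (L1.1) in probability. The argument for $\epsilon_T$ in Lemma 2 involves only the regressors and is unchanged.

Let $\lambda=\theta\rho$, $\psi=\psi(\lambda)$ and $k_\lambda(x,x')=\langle R_x,A_\lambda^{-1}R_{x'}\rangle$. Since $P\ge c\,dx$, Theorem 2.1 gives $|k_\lambda(x,x')|\le C\psi$. Also $\iint k_\lambda(x,x')^2dP\,dP\le D_\lambda=o(\psi^2)$. Now

$$
N_\lambda(Z)=T^{-2}\sum_{s,t}\upsilon_s\upsilon_tk_\lambda(x_s,x_t).
$$

By Theorem 2.2 and dominated convergence, $E\upsilon^2|k_\lambda(x)/\psi-h(x)|\to0$. So the diagonal terms sum to $(\psi/T)(\sigma^2H+o_P(1))$. The other terms have mean zero and total variance at most $2T^{-2}E\upsilon_1^2\upsilon_2^2k_\lambda(x_1,x_2)^2$. This is $o(\psi^2/T^2)$, again by dominated convergence. With (3.1.2), this gives the second part of (L1.1).

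For the third, put $\varphi=A_\lambda^{-1}f_o$. Then $\varphi(x)^2\le k_\lambda(x)L/\lambda\le CT$ and $\|\varphi\|_P^2\le L/\lambda=o(T)$. Hence $E\langle Z,\varphi\rangle^2=E\upsilon^2\varphi(x)^2/T\to0$. ■

**PROOF OF THEOREM 3.3.1:** Let $\rho=\Psi(\sigma^2/T)$, and let $g\in\mathfrak F$ be any sequence of regression functions. Pass to a subsequence with $w_T\to w$. Lemma 2, applied conditionally on the errors, and $H_T\to J$ give (L1.1) in probability with $H=J$. So $\|d\|_T^2/\rho$ converges in probability to the limit in Lemma 1.

*a) Convergence of means.* By (A.4) and $\|f-g\|^2\le4L$ on $\mathfrak F$,

$$
\|d\|_T^2\le G_T(1)\le\langle Z,(\Sigma_T+\rho)^{-1}Z\rangle+4L\rho=\upsilon'W\upsilon+4L\rho .
$$

The matrix $W$ is positive semidefinite and depends only on the regressors. Theorem 2.1, applied to the empirical measure, gives $\operatorname{tr}W\le C\psi(\rho)/T\le C\rho$. Split each error into a bounded centred part and a centred part of variance at most $\delta$. The quadratic form in the first parts has second moment at most $C_\delta\rho^2$. The form in the second parts has mean at most $C\delta\rho$. Since $\upsilon'W\upsilon$ is at most twice their sum, $\|d\|_T^2/\rho$ is uniformly integrable, and its mean converges to the same limit. If $J=0$ the proof is complete.

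*b) Upper bound.* Let $J>0$ and $b\not\equiv0$. Define $\eta\in[0,1)$ by $\int z^2(z+\theta_*)^{-2}dw=L\eta^2$. The equation for $\theta_*$ becomes

$$
\theta_*=\big[J/(L(1-\eta^2))\big]^r.\tag{A.8}
$$

Since $w$ has mass at most $L$, Cauchy–Schwarz gives $b(\theta_*)\ge\theta_*L(1-\eta)$. The limit in Lemma 1 is therefore at most

$$
\theta_*L\big[2m(1-\eta^2)-(1-\eta)\big]=J^rL^{1-r}\,\frac{(1-\eta)^{1-r}(2m-1+2m\eta)}{(1+\eta)^r}.
$$

*c) Attainment.* The last expression vanishes at $\eta=1$ and has positive derivative at $\eta=0$. Let $\eta\in(0,1)$ maximize it. Define $\theta_*$ by (A.8) and $z>0$ by $z/(z+\theta_*)=\eta$. Equality holds in b) if $w$ is the mass $L$ placed at $z$. So it suffices to take for $g$ an eigenfunction of $\Sigma$ with $\|g\|^2=L$ and eigenvalue asymptotic to $z\rho$.

To see that such eigenvalues exist, let $U(y)$ count the eigenvalues of $\Sigma$ that are at least $1/y$. By Theorem 2.2,

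$$
\int\frac{dU(y)}{x+y}=\frac{D_{1/x}}{x}\sim\frac{J\,\psi(1/x)}{x}\qquad\text{as }x\to\infty .
$$

Karamata's theorem for Stieltjes transforms (Bingham, Goldie and Teugels (1987, Theorem 1.7.4)) states that if this transform of a nondecreasing $U$ is regularly varying of index $\beta-1\in(-1,0)$, then $U$ is regularly varying of index $\beta$. Hence $U((1+\delta)y)>U(y)$ for every $\delta>0$ and all large $y$, as required. ■

**PROOF OF THEOREM 4.1:** Let $\rho=\Psi(\sigma^2/T)$. Let $\rho_0$ and $\psi_0$ be the analogues of $\rho$ and $\psi$ in dimension $q_0$. Then $\rho/\rho_0$ is of order $(\log T)^{(q-q_0)r}$. The space $\mathcal H_0$ is isometric to the Sobolev space in $q_0$ variables. So Corollary 3.2.1 applies to both fits, with $J=1$ and $\Delta=L-\|f_o\|^2>0$. This proves (a).

For (b), probabilities refer to the joint law of the data and the bootstrap draws. It suffices to show $\operatorname{Prob}(F^B\ge F)\to0$.

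*a) Preliminaries.* Let $\Pi_0$ be the orthogonal projection onto $\mathcal H_0$. For uniform $P$, the operator $\Sigma$ is a tensor product of univariate operators that fix the constant function. Hence it commutes with $\Pi_0$.

In this proof $d=\hat f_{res}-f_o$ and $Z=T^{-1}\sum\upsilon_tR_{x_t}$. By Corollary 3.2.1, $\|d\|_T^2/\rho_0$ and $\|d\|_P^2/\rho_0$ converge in probability to a positive constant. The first order condition and (A.4), applied in $\mathcal H_0$, give

$$
\Pi_0(Z-\Sigma_Td)=\hat\lambda\hat f_{res},\qquad\hat\lambda=O_P(\rho_0).\tag{A.9}
$$

By (L2.1) and Theorem 2.1, $E\epsilon_T^2\le C\psi(\rho)^2/T=O(T^{-1/4})$. So $\epsilon_T\rho=o_P(\rho_0)$. It follows that for each fixed $K\ge1$, with probability tending to one,

$$
\Sigma_T\le2A_\lambda\quad\text{and hence}\quad N_\lambda(\Sigma_Td)\le2\|d\|_T^2\qquad\text{for all }\lambda\ge\rho_0/K.\tag{A.10}
$$

The residuals are uniformly bounded, because the errors and the elements of $\mathfrak F$ are. Their mean is $O_P(\rho^{1/2})$. Thus the conditional variance of $\upsilon_t^B$ is $\sigma_B^2=s^2_{unr}-O_P(\rho)=\sigma^2+O_P(T^{-1/2})$.

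Put $Z^B=T^{-1}\sum\upsilon_t^BR_{x_t}$. Since $y_t^B=f_o(x_t)+d(x_t)+\upsilon_t^B$, the role of $Z$ in the bootstrap sample, with $g=f_o$, is played by $Y=Z^B+\Sigma_Td$. For $X\in\mathcal H$ define

$$
\Lambda(X,\lambda)=N_\lambda(X-\lambda f_o)+\lambda\Delta,\qquad\mathcal G(X)=\inf_{\lambda>0}\Lambda(X,\lambda).
$$

By (L1.3), the maximum of $2\langle X,f-f_o\rangle-\|f-f_o\|_P^2$ is $\mathcal G(X)$ over $\mathfrak F$, and $\mathcal G(\Pi_0X)$ over $\mathfrak F\cap\mathcal H_0$.

*b) Comparison of the dual functions.* Let $(\Pi,\bar\rho)$ be either $(I,\rho)$ or $(\Pi_0,\rho_0)$. We claim that, uniformly for $\bar\rho/K\le\lambda\le K\bar\rho$,

$$
\Lambda(\Pi Y,\lambda)=\Lambda(\Pi Z,\lambda)+N_\lambda(\Pi\Sigma_Td)+o_P(\rho_0).\tag{A.11}
$$

Expand both sides and use (A.9), noting that $A_\lambda^{-1}f_o\in\mathcal H_0$. The remainder is exactly

$$
\big[N_\lambda(\Pi Z^B)-N_\lambda(\Pi Z)\big]+2\langle Z^B,\varphi_\lambda\rangle+2\hat\lambda\langle\hat f_{res},\lambda A_\lambda^{-1}f_o\rangle,
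$$

where $\varphi_\lambda=A_\lambda^{-1}(\Pi\Sigma_Td-\lambda f_o)$. The third term is uniformly $o_P(\rho_0)$, because $\ker\Sigma=\{0\}$ implies $\|\lambda A_\lambda^{-1}f_o\|\to0$.

The first term is the difference of two quadratic forms, in $\upsilon^B$ and in $\upsilon$, with the same matrix

$$
W_{st}=T^{-2}\langle\Pi R_{x_s},A_\lambda^{-1}\Pi R_{x_t}\rangle .
$$

Theorem 2.1, in dimension $q$ or $q_0$, gives $\operatorname{tr}W\le C\bar\rho$ and $E\sum W_{st}^2\le C\bar\rho/T$. Condition on the data for the first form and on the regressors for the second. The conditional means are $\sigma_B^2\operatorname{tr}W$ and $\sigma^2\operatorname{tr}W$, which differ by $O_P(\rho T^{-1/2})=o_P(\rho_0)$ uniformly in $\lambda$. The conditional variances are at most $C\sum W_{st}^2$.

Given the data, the second term has mean zero and variance $4\sigma_B^2\|\varphi_\lambda\|_T^2/T$. By (A.10), this variance is uniformly $O_P(\bar\rho/T)$.

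The ratio $\bar\rho/(T\rho_0^2)$ is $O(T^{-c})$. By Chebyshev's inequality, the first two terms are therefore $o_P(\rho_0)$ simultaneously at $\lceil\log^qT\rceil$ equally spaced values of $\lambda$. The spacing of these values is $o(\rho_0)$. To pass between them, use

$$
|\partial_\lambda\langle X,A_\lambda^{-1}X'\rangle|\le\lambda^{-1}N_\lambda(X)^{1/2}N_\lambda(X')^{1/2}.
$$

On the interval, $N_\lambda(\Pi Z)$, $N_\lambda(\Pi Z^B)$, $N_\lambda(\Pi\Sigma_Td)$ and $\lambda^2N_\lambda(f_o)$ are uniformly $O_P(\bar\rho)$, since $N_\lambda$ decreases in $\lambda$. So the first two terms have Lipschitz constants $O_P(1)$. This proves (A.11).

*c) The unrestricted fit.* Since $\Sigma d\in\mathcal H_0$, (A.9) gives

$$
\Sigma_Td=\Pi_0Z-\hat\lambda\hat f_{res}+(I-\Pi_0)(\Sigma_T-\Sigma)d .
$$

At $\lambda=\rho/K$, the values of $N_\lambda$ at the three vectors on the right are $O_P(\psi_0(\rho)/T)$, $O_P(\rho_0^2/\rho)$ and $O_P(\epsilon_T^2\rho)$. The first two are $o_P(\rho_0)$ because $\rho/\rho_0\to\infty$, and the third is $o_P(\rho_0)$ by part a). Thus $N_\lambda(\Sigma_Td)=o_P(\rho_0)$ uniformly for $\lambda\ge\rho/K$.

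By Lemma 2 and the proof of Lemma 1, $\Lambda(Z,\theta\rho)/\rho\xrightarrow{P}2m\theta^{-\beta}+\theta\Delta$. By convexity, for a large fixed $K$ the infimum defining $\mathcal G(Z)$ is attained in $[\rho/K,K\rho]$ with probability tending to one. Evaluating (A.11) at the minimizer gives

$$
\mathcal G(Y)\le\mathcal G(Z)+o_P(\rho_0).\tag{A.12}
$$

*d) The restricted fit.* Likewise $\Lambda(\Pi_0Z,\theta\rho_0)/\rho_0\xrightarrow{P}2m\theta^{-\beta}+\theta\Delta$. By (A.10), the added term in (A.11) lies between $0$ and $C\rho_0$ with probability tending to one, where $C$ does not depend on $K$. So for a large fixed $K$, with probability tending to one, the convex function $\Lambda(\Pi_0Y,\cdot)$ is larger at $\rho_0/K$ and at $K\rho_0$ than at $\rho_0$. Its infimum is then attained between these two points. There Cauchy–Schwarz gives

$$
N_\lambda(\Pi_0\Sigma_Td)\ge\frac{\langle\Sigma_Td,d\rangle^2}{\langle d,A_\lambda d\rangle}\ge\frac{\|d\|_T^4}{\|d\|_P^2+4LK\rho_0}\ge c\rho_0,
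$$

again with probability tending to one. By (A.11),

$$
\mathcal G(\Pi_0Y)\ge\mathcal G(\Pi_0Z)+c\rho_0-o_P(\rho_0).\tag{A.13}
$$

*e) Conclusion.* A restricted maximum is at most the unrestricted one, so all four values of $\mathcal G$ are $O_P(\rho)$. Inequality (L1.2) holds for either constraint set. It shows that each value differs from its empirical counterpart by $O_P(\epsilon_T\rho)=o_P(\rho_0)$. Hence (A.12) and (A.13) give

$$
s^{2B}_{res}-s^{2B}_{unr}\le s^2_{res}-s^2_{unr}-c\rho_0+o_P(\rho_0).
$$

Both differences are $O_P(\rho)$. The denominators $s^2_{unr}$ and $s^{2B}_{unr}=T^{-1}\sum(\upsilon_t^B+d(x_t))^2-O_P(\rho)$ both equal $\sigma^2+O_P(T^{-1/2})$. Since $\rho T^{-1/2}=o(\rho_0)$,

$$
F^B\le F-T\rho_0\big(c/\sigma^2-o_P(1)\big).
$$

Therefore $\operatorname{Prob}(F^B\ge F)\to0$. ■
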